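# Block-sparse recovery with partially known support: a chain-averaged p-RIP condition and the exact Gaussian threshold for small p

Claude

*Autonomous unpublished manuscript*

**Abstract:** Mixed $l_2/l_p$ minimisation ($0<p\le1$) with partially known block support is shown to be stable under a condition strictly weaker than the block $p$-RIP condition of He, Wang, Wang and Xu. Their worst-case lower isometry constant is replaced by an average along nested supports. For Gaussian matrices and small $p$, the new condition is asymptotically necessary as well as sufficient. Specifically, take $m$ blocks of fixed length $d$, with $s$ known and $K$ unknown active blocks, and put $\ell=\ln(e(m-s)/K)$. Assume that $\ell\to\infty$, that $M-sd=o(K\ell)$, and that $M+1$ is a multiple of $d$ exceeding $(s+2K)d$, where $M$ is the number of measurements. We determine the critical exponent for uniform recovery up to a factor $1+o(1)$ and show that the condition holds up to that exponent. In a smaller, explicit range, the noise constant has the best exponential rate attainable by any decoder.

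## 1 Introduction

Compressed sensing reconstructs $x\in\mathbb R^N$ from $y=\Phi x+e$, where $\Phi$ has $M<N$ rows and $\|e\|_2\le\epsilon$. Two kinds of prior knowledge reduce the number of rows required: block structure [3] and a partially known support [4].

Split $x$ into blocks $x[1],\dots,x[m]$ and put $\|x\|_{2,p}^p=\sum_i\|x[i]\|_2^p$. For a set $S$ of blocks, $x_S$ and $\Phi_S$ denote the restrictions to $S$. If a set $T$ of $s$ blocks is known in advance, both priors are used by the program

$$\min_z\ \|z_{T^c}\|_{2,p}\quad\text{s.t.}\quad\|y-\Phi z\|_2\le\epsilon.\tag{1}$$

The block $p$-RIP constant $\delta_k$ is the least $\delta$ such that $(1-\delta)\|z\|_2^p\le\|\Phi z\|_p^p\le(1+\delta)\|z\|_2^p$ for all block $k$-sparse $z$. The main theorem of [1] assumes

$$b\,\delta_{s+K+L}+\delta_L<b-1,\qquad b>1,\quad L=\lceil b^{2/(2-p)}K\rceil.\tag{2}$$

It concludes that a solution $x^*$ of (1) satisfies

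$$\|x^*-x\|_2\le CE+D\epsilon,\qquad E:=\frac{\|r-r_K\|_{2,p}}{K^{1/p-1/2}},\tag{3}$$

where $r=x_{T^c}$ and $r_K$ is its best $K$-block approximation.

Condition (2) descends from [5–7] and was extended to general weights in [8]. Conditions on the Euclidean RIP, some of them sharp over worst-case matrices, appear in [9–11]. These results use worst-case constants of one or two orders, and such conditions are known to be far from sharp for Gaussian matrices [13].

For Gaussian matrices and scalar blocks, $C_1(p)K+pC_2(p)K\ln(N/K)$ rows suffice [5, 6], and a constant multiple of $pK\ln(N/K)$ is necessary [12]. The exact threshold for uniform recovery with $p<1$ was found in [14] in the limit $M/N\to1$. We know of no published exact threshold for $p<1$ in the very sparse regime.

Section 2 proves (3) under a weaker hypothesis. Section 3 shows that, in the regime stated in the abstract, this hypothesis loses nothing to leading order for Gaussian matrices. Section 4 evaluates the threshold. For example, for a $2K\times N$ Gaussian matrix with scalar blocks, $T=\emptyset$ and $K,N/K\to\infty$, the critical exponent is

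$$\frac{1+o(1)}{2K\ln(N/K)}.$$

## 2 Block-sparse recovery with partially known support under a chain-averaged condition

Fix $0<p\le q\le1$. Let $\|\cdot\|_\diamond$ be a non-negative, absolutely homogeneous function on $\mathbb R^M$ whose $q$th power is subadditive, with $\|\cdot\|_\diamond\le\kappa\|\cdot\|_2$. Let $\Omega\supseteq T^c$ be the set of blocks on which the error is measured. These choices affect only the analysis of (1). The setting of [1] corresponds to $\|\cdot\|_\diamond=\|\cdot\|_p$, with $\Omega$ containing all blocks.

**Definition 1:** Let $K,L\ge1$ and $K+L-1\le m-s$. For non-empty $S\subseteq T^c$, put

$$\sigma(S)=\inf\{\|\Phi z\|_\diamond:\ z=z_{T\cup S},\ \|z_\Omega\|_2=1\}.$$

A *chain* is a sequence $S_K\subset S_{K+1}\subset\cdots$ of subsets of $T^c$ with $|S_j|=j$. For $\tau\ge0$, define

$$\alpha_\tau=\min_{\text{chains}}\frac1L\sum_{j=K}^{K+L-1}\big(\sigma(S_j)^q-\tau^q\big)_+^{p/q},\qquad
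\beta=\max_{\substack{S\subseteq T^c,\ |S|=L\\ z=z_S,\ \|z\|_2=1}}\|\Phi z\|_\diamond^p.$$

**Theorem 2:** Let $1<b\le(L/K)^{1-p/2}$ and suppose that

$$b\,\alpha_0>\beta.\tag{4}$$

Take any $\tau>0$ with $\Delta:=b\alpha_\tau-\beta>0$, which is possible by continuity. Then every feasible point $x^*$ of (1) with $\|x^*_{T^c}\|_{2,p}\le\|x_{T^c}\|_{2,p}$, and in particular every solution, satisfies

$$\|(x^*-x)_\Omega\|_2\le\sqrt{1+b}\,\max\Big\{\Big(\frac{2\beta}{\Delta}\Big)^{1/p}E,\ \frac{2\kappa\epsilon}{\tau}\Big\}.\tag{5}$$

*Proof:* We use the tail decomposition of [2, 5] at $L$ different cutting points and average the results.

Put $h=x^*-x$. Let $u_1\ge u_2\ge\cdots$ be the numbers $\|h[i]\|_2^p$, $i\in T^c$, continued by zeros. Let $S_j$ contain the first $j$ blocks in this order. Set $h^{(j)}=h_{T\cup S_j}$ and $H=\|h^{(K)}_\Omega\|_2$.

(i) Let $T_0$ index the $K$ largest blocks of $x$ in $T^c$. The assumption on $x^*$ and the $p$-triangle inequality give

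$$\|h_{T^c\setminus T_0}\|_{2,p}^p\le\|h_{T_0}\|_{2,p}^p+2\|r-r_K\|_{2,p}^p.$$

This remains true with $S_K$ in place of $T_0$. Hence, by Hölder's inequality,

$$\sum_{i>K}u_i\le K^{1-p/2}(H^p+2E^p).\tag{6}$$

Since $u_{K+1}\le K^{-p/2}H^p$, it follows that

$$\|h_\Omega\|_2^2\le H^2+u_{K+1}^{2/p-1}\sum_{i>K}u_i\le2H^2+2H^{2-p}E^p.\tag{7}$$

(ii) If $\|\Phi h\|_\diamond>\tau H$, then $H\le2\kappa\epsilon/\tau$, because $\|\Phi h\|_2\le2\epsilon$.

Otherwise, $\|\Phi(h-h^{(j)})\|_\diamond^q\ge(\sigma(S_j)^q-\tau^q)H^q$ for $j\ge K$. Cutting $h-h^{(j)}$ into consecutive groups of $L$ blocks gives

$$\big(\sigma(S_j)^q-\tau^q\big)_+^{p/q}H^p\le\beta L^{p/2}\sum_{i\ge0}u_{j+1+iL}.$$

As $j$ runs from $K$ to $K+L-1$, every index greater than $K$ occurs exactly once on the right. Averaging and using (6), we obtain $\alpha_\tau H^p\le(\beta/b)(H^p+2E^p)$, that is, $H^p\le2\beta E^p/\Delta$.

(iii) In both cases $H\le H_0$, where $H_0$ is the maximum in (5). Testing on a single block shows $\alpha_\tau\le\beta$, so $2E^p\le(\Delta/\beta)H_0^p\le(b-1)H_0^p$. Now (7) gives (5). □

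If $\Omega=T^c$ and $\Phi_T$ is injective, the error on the known blocks is controlled by

$$\|h_T\|_2\le\|\Phi_T^+\|\,\big(2\epsilon+\|\Phi\|\,\|h_{T^c}\|_2\big),\tag{8}$$

where $^+$ denotes the pseudo-inverse and $\|\cdot\|$ the operator norm.

**Corollary 3:** Let $b$ be as in Theorem 2 and put $\bar\delta=L^{-1}\sum_{j=K}^{K+L-1}\delta_{s+j}$. If $\Delta_0:=b-1-b\bar\delta-\delta_L>0$, then (3) holds with

$$C=\sqrt{1+b}\,\Big(\frac{4(1+\delta_L)}{\Delta_0}\Big)^{1/p},\qquad D=2\sqrt{1+b}\,M^{1/p-1/2}\Big(\frac{2b}{\Delta_0}\Big)^{1/p}.$$

*Proof:* Use $\|\cdot\|_p$ with $q=p$ and $\kappa=M^{1/p-1/2}$, and let $\Omega$ contain all blocks. Then $\beta\le1+\delta_L$ and $\alpha_\tau\ge1-\bar\delta-\tau^p$. Choose $\tau^p=\Delta_0/(2b)$. □

Since $\bar\delta\le\delta_{s+K+L}$, this contains the main theorem of [1], with constants at most $2\sqrt{1+b}$ times those given there.

**Remark 4:** The improvement is strict. Suppose all blocks have length $d$ and $\Phi_{T\cup S}$ is injective whenever $|S|=2K$, as any decoder requires. Generically this needs only $M=(s+2K)d$. With the Euclidean norm and $L=K+1$, condition (4) holds for all small $p$, since $\alpha_0/\beta\to1$.

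In contrast, suppose $\Phi$ has a column without zero entries and (2) holds, after rescaling, for arbitrarily small $p$. Compare that column with the image of a vector on $s+K+L$ blocks that annihilates $(s+K+L)d-1$ rows. Letting $p\to0$ gives $L\,(M-(s+K+L)d+1)\ge KM$ for some $L>K$. This forces

$$M\ge\big(\sqrt{(s+2K)d-1}+\sqrt{Kd}\big)^2,$$

which is about $5.83Kd$ when $s=0$ and $Kd$ is large.

## 3 The chain-averaged condition for random Gaussian matrices

From now on all blocks have length $d$, the set $T$ is fixed, and $\Phi$ has i.i.d. $\mathcal N(0,1)$ entries. Put

$$n=M-sd,\qquad m_0=m-s,\qquad\ell=\ln(em_0/K),\qquad\nu_j=n-jd+1.$$

As in [16], we project out the known blocks. Let the columns of $U$ be an orthonormal basis of $(\operatorname{range}\Phi_T)^\perp$, chosen as a function of $\Phi_T$. Then $A=U^{\mathrm T}\Phi_{T^c}$ is an $n\times m_0d$ standard Gaussian matrix.

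We take $\|y\|_\diamond=\|U^{\mathrm T}y\|_2$, $q=\kappa=1$ and $\Omega=T^c$. Thus $\sigma(S)$ is the least singular value of $A_S$. Write $\xi(S)=\ln_+(\sqrt n/\sigma(S))$.

Three lemmas are needed. The first controls the least singular values of nested submatrices jointly.

**Lemma 5:** Let $G$ be an $n\times k_0$ standard Gaussian matrix with $k_0\le n$. Let $G_k$ consist of its first $k$ columns and have least singular value $\sigma_k$. For $0<\eta<1/2$,

$$\mathbb E\exp\Big\{(1-\eta)\sum_{k=1}^n\ln_+\frac{\sqrt n}{\sigma_{\min(k,k_0)}}\Big\}\le(4/\eta)^n.$$

*Proof:* Let $g\sim\mathcal N(0,I_n)$ be independent of $G$. Define

$$\theta_k=\tfrac12(1-\eta)(n-k+1),\qquad Z_k=1+\|G_k^+g\|_2^2,\qquad Y_k=(\mathbb E_gZ_k^{\theta_k})^{1/\theta_k},$$

with $Z_0=Y_0=1$. Let $f$ be the $k$th column of $G$, and let $P$ be the projection onto $(\operatorname{range}G_{k-1})^\perp$, of rank $\nu=n-k+1$. Then

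$$G_k^+g=\big(G_{k-1}^+(g-tf),\,t\big),\qquad t=\langle Pf,g\rangle/\|Pf\|_2^2.$$

The variable $t$ depends only on $Pf$ and $Pg$, while $G_{k-1}^+P=0$. Hence, given $G_{k-1}$, the variable $Z_k$ has the law of $(1+t^2)Z_{k-1}$ with independent factors.

Since $(1+t^2)^{-1}\sim\mathrm{Beta}(\nu/2,1/2)$ and $x\mathrm B(x,1/2)$ increases with $x$,

$$\mathbb E(1+t^2)^{\theta_k}=\frac{\mathrm B(\eta\nu/2,1/2)}{\mathrm B(\nu/2,1/2)}\le\frac1\eta.$$

Monotonicity of moments now gives $\mathbb E[Y_k^{\theta_k}\mid G_{k-1}]\le\eta^{-1}Y_{k-1}^{\theta_k}$. As $\theta_{k-1}=\theta_k+(1-\eta)/2$, the sequence $\eta^kY_k^{\theta_k}\prod_{i<k}Y_i^{(1-\eta)/2}$ is a supermartingale. Therefore

$$\mathbb E\prod_{k=1}^nY_{\min(k,k_0)}^{(1-\eta)/2}\le\eta^{-n}.$$

The Gaussian moment bound $\mathbb E|g_1|^{2\theta}\ge(2\theta/e)^\theta$ yields

$$Y_k\ge\max\Big\{1,\frac{2\theta_k}{e\sigma_k^2}\Big\}\ge\frac{n-k+1}{2en}\max\Big\{1,\frac n{\sigma_k^2}\Big\}.$$

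The claim follows from $n!\ge(n/e)^n$ and $\sqrt2\,e<4$. □

**Lemma 6:** Let $0<\eta<1/2$ and put

$$\ell'=\frac{\ell+\sqrt\ell+2(n/K)\ln(8/\eta)}{1-2\eta}.$$

With probability at least $1-e^{-\sqrt\ell}$, every chain satisfies

$$d\sum_{i=K}^{j-1}\xi(S_i)+\nu_j\,\xi(S_j)\le j\ell'\qquad\text{for }K\le j\le\min(n/d,m_0).\tag{9}$$

*Proof:* Consider an ordered set of $j$ blocks. Let $\xi_i$ be the value of $\xi$ on its first $i$ blocks, so that $\xi_i$ is non-decreasing. Put

$$X=d\sum_{i<j}\xi_i+\nu_j\xi_j=\int_0^{\xi_j}\nu_{i(t)}\,dt,\qquad i(t)=\min\{i:\xi_i>t\}.$$

Lemma 5 with $k_0=jd$ gives $\mathbb Ee^{(1-\eta)X}\le(4/\eta)^n$.

A union bound over all orderings would be too costly, so we group them. Give the block in position $i$ the label $\lfloor\eta^{-1}\ln(n/\nu_i)\rfloor$. The $\nu_i$ are distinct integers in $[1,n]$, so the labels sum to at most $n/\eta$. A given set therefore has at most $\binom{n+\lfloor n/\eta\rfloor}{n}\le(2e/\eta)^n$ labellings.

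Suppose a second ordering of the same set, with value $X'$, has the same labelling. Let $i'$ be the last position it assigns to any of the first $i(t)$ blocks of the original ordering. Equality of labels gives $\nu_{i'}\ge e^{-\eta}\nu_{i(t)}$, and inclusion gives $\xi'_{i'}>t$. Hence $X'\ge e^{-\eta}X$.

Fix one ordering for each set and labelling. There are at most $e^{j\ell}$ sets. By Markov's inequality, outside an event of probability $e^{-n-\sqrt\ell}$, all ordered sets satisfy

$$(1-\eta)e^{-\eta}X\le j\ell+\sqrt\ell+n\ln(8e^2/\eta^2).$$

Use $(1-\eta)e^{-\eta}\ge1-2\eta$ and sum the failure probabilities over $j\le n$. □

The remaining statements concern sequences of problems in the regime

$$d\ \text{fixed},\qquad\ell\to\infty,\qquad n=o(K\ell),\qquad n+1=(K+L)d\ \text{ with an integer }L>K.\tag{10}$$

Both $K$ and $s$ may be bounded or unbounded. For $d=1$, the last requirement says only that $M\ge s+2K$. "With high probability" means with probability tending to one.

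The next lemma shows that a sparse vector can be planted near the kernel without detectably changing the law of $A$. It uses the second-moment method for spiked Wishart models [17]. Negative spikes were used to plant RIP violations in [18], and a different second-moment analysis of the least singular value over square submatrices is given in [15].

**Lemma 7:** Assume (10). Let $K\le k=O(K)$ and $\nu_k\ge ckd$ for a fixed $c>0$. Fix $0<\gamma<1$ and put $\varepsilon_0=e^{-\gamma k\ell/\nu_k}$.

Take $k$ disjoint groups of $\Gamma=\lfloor m_0/(2k)\rfloor$ blocks, and form $S$ by choosing one block uniformly from each. Let $v$ be supported on $S$, with independent blocks uniform on $\{1\le\|\cdot\|_2\le2\}$, and put $u=v/\|v\|_2$. Draw $n$ rows independently from $\mathcal N(0,I-(1-\varepsilon_0^2)uu^{\mathrm T})$.

The total variation distance between the law of the resulting matrix and that of $A$ tends to zero.

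*Proof:* Let $(S',v',u')$ be an independent copy of $(S,v,u)$ and put $\rho=\langle u,u'\rangle$. A Gaussian integral shows that the likelihood ratio has second moment $\mathbb E\Psi$, where

$$\Psi=\big(1-(1-\varepsilon_0^2)^2\rho^2\big)^{-n/2}\le\max\{\varepsilon_0,\sqrt{1-\rho^2}\}^{-n}.$$

It suffices to prove $\limsup\mathbb E\Psi\le1$. The overlap $i=|S\cap S'|$ is binomial with parameters $k$ and $1/\Gamma$, and $\ln\Gamma=\ell-O(1)$. Fix a small $\vartheta>0$ and consider three ranges.

(i) Suppose $i\le\vartheta k^2/n$. Conditionally, $\rho$ is a sum of $i$ terms of size at most $4/k$ with independent random signs, and $|\rho|\le4\vartheta$. Hence $\Psi\le e^{n\rho^2}$. The subgaussian bound shows that its conditional mean is at most

$$(1-32ni/k^2)^{-1/2}\le(1-32\vartheta)^{-1/2}.$$

(ii) Suppose $\vartheta k^2/n<i\le(1-\vartheta)k$. Then

$$1-\rho^2\ge\|u_{S\setminus S'}\|_2^2\ge\Big(1+\frac{4i}{k-i}\Big)^{-1},$$

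so $\Psi\le e^{2ni/(\vartheta k)}$. Overlap $i$ has probability at most $(en/(\vartheta k\Gamma))^i$. Since $n/k=o(\ell)$, this range contributes at most $\sum_{i\ge1}e^{-(1-o(1))i\ell}\to0$.

(iii) Suppose $i>(1-\vartheta)k$. If $\sqrt{1-\rho^2}\le t$, then $v'_{S\cap S'}$ lies in a cylinder in $\mathbb R^{id}$, determined by $v$, of length $4\sqrt k$ and radius $2\sqrt k\,t$. Both its density and the volume of this cylinder at $t=1$ are at most $e^{O(k)}$. The event therefore has probability at most $e^{O(k)}t^{id-1}$.

Integrating over $t\in[\varepsilon_0,1]$ bounds the conditional mean of $\Psi$ by $1+ne^{O(k)}\varepsilon_0^{-\nu_i}$, where $\nu_i\le(1+\vartheta/c)\nu_k$. This range has probability at most $2^k\Gamma^{-(1-\vartheta)k}$. Its contribution tends to zero once $\gamma(1+\vartheta/c)<1-\vartheta$.

Letting $\vartheta\to0$ completes the proof. □

To describe the threshold, put $Q=K+L$ and $a=L/K$, so that $\nu_j=(Q-j)d$. Define

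$$t_j=\frac KL+\sum_{i=K+1}^j\frac1{Q-i}\quad(K\le j<Q),\qquad F(\mu)=\frac1K\sum_{j=K}^{Q-1}e^{-\mu t_j}.$$

The function $F$ decreases from $F(0)=a>1$ to zero. Define $\lambda$ and $p_*$ by

$$F(\lambda)=1,\qquad p_*=\lambda d/\ell.\tag{11}$$

**Theorem 8:** Assume (10) and fix $0<\delta<1$. With high probability, both of the following hold.

(a) For every $0<p\le(1-\delta)p_*$, condition (4) holds with some $L'\le L$ in place of $L$ and $b=(L'/K)^{1-p/2}$. Consequently (3) holds with constants independent of $x$ and $e$. In particular, (1) with $\epsilon=0$ recovers every signal having at most $K$ non-zero blocks outside $T$.

(b) For every $p\in[(1+\delta)p_*,1]$, some such signal is not a solution of (1) with $\epsilon=0$.

*Proof:* We first record some properties of $t_j$ and $\lambda$. Induction gives

$$\sum_{i=K}^{j-1}t_i+(Q-j)t_j=j,\qquad\frac jL\le t_j\le\frac j{Q-j}.\tag{12}$$

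The lower bound gives $F(a)\le2/e$. If $a\ge8$, the terms with $j<4K$ give $F(a/8)\ge3/e$. Together with $t_j\ge1/a$, these show that

$$\lambda<a,\qquad\lambda\ge a/8\ \text{ if }a\ge8,\qquad(\ln F)'\le-1/a.\tag{13}$$

Since $a=o(\ell)$, we have $p_*=o(\lambda/a)$, and in particular $p_*\to0$.

*Part (a).* Put $\Lambda=\lceil\ell/a\rceil\to\infty$ and $L'=\min(L,\Lambda K)$. We use the standard estimate [19]

$$\mathbb P\big(\|A_S\|>\sqrt n+\sqrt{|S|d}+t\big)\le e^{-t^2/2}.$$

A union bound shows that, with probability at least $1-e^{-\ell}$,

$$\beta^{1/p}\le2\sqrt n+2\sqrt{L'\ell}\le4\Lambda\sqrt n.\tag{14}$$

Apply Lemma 6 with a fixed $\eta$ so small that eventually $p\ell'/d\le\mu:=(1-\delta/2)\lambda$ for all $p\le(1-\delta)p_*$. For any chain, write $\xi(S_j)=(\ell'/d)(t_j+e_j)$ and $\Sigma_j=\sum_{i=K}^je_i$, with $\Sigma_{K-1}=0$.

Subtracting (12) from (9), after dividing (9) by $\ell'$, gives $(Q-j)\Sigma_j\le(Q-j-1)\Sigma_{j-1}$. Thus every $\Sigma_j$ is non-positive. Convexity, followed by summation by parts against the decreasing weights $e^{-\mu t_j}$, gives

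$$\sum_{j=K}^{K+L'-1}e^{-p\xi(S_j)}\ge\sum_{j=K}^{K+L'-1}e^{-\mu t_j}(1-\mu e_j)\ge\sum_{j=K}^{K+L'-1}e^{-\mu t_j}.$$

If $L'=L$, the last sum is $KF(\mu)$. Otherwise $a>\Lambda$, so eventually $\mu/a\ge1/16$ by (13). The omitted terms then total at most $16Ke^{-\Lambda/16}=o(K\lambda/a)$.

By (13), $F(\mu)\ge1+\delta\lambda/(2a)$. Also $p\ln(4\Lambda^2)=o(\lambda/a)$. Hence

$$\frac{b\alpha_0}\beta\ge(4\Lambda^2)^{-p}\Big(1+\big(\tfrac\delta2-o(1)\big)\frac\lambda a\Big)>1.$$

Theorem 2 and (8) complete the proof of (a).

*Part (b).* Let $p=(1+\delta)p_*$. We construct a kernel vector of $A$ with more than half of its $\|\cdot\|_{2,p}^p$ mass on $K$ blocks.

Put $\gamma_2=(1+\delta/2)/(1+\delta)$, fix $\gamma_1\in(\gamma_2,1)$, and write $\ell_i=\gamma_i\ell$. By Lemma 7 with $k=K$ and $\gamma=\gamma_1$, we may work in the planted model. Given $(S,v)$, the following are independent:

- the vector $f=Av\sim\mathcal N(0,\varepsilon_0^2\|v\|_2^2I_n)$, where $\varepsilon_0=e^{-\ell_1t_K/d}$;
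- the restriction $B$ of $A_S$ to $v^\perp$, which is standard Gaussian;
- the blocks outside the $K$ groups, which are standard Gaussian and number at least $m_0/2$.

(i) *Selection of $L$ further blocks.* We select greedily from fresh blocks, in the spirit of the successive encoder of [21]. Let $P_V$ denote the orthogonal projection onto $V$. Start from $V_K=(\operatorname{range}B)^\perp$, of dimension $\nu_K$, and $\rho_K=\|P_{V_K}f\|_2$.

For $j=K+1,\dots,Q$, a candidate block $A_j$ defines

$$W_j=\operatorname{range}(P_{V_{j-1}}A_j),\qquad V_j=V_{j-1}\cap W_j^\perp,\qquad\rho_j=\|P_{V_j}f\|_2.$$

For $j<Q$, accept the first fresh candidate with $\rho_j\le e^{-\ell_1/\nu_j}\rho_{j-1}$. For $j=Q$, accept the first candidate, so that $V_Q=\{0\}$.

For a candidate, $\rho_j^2/\rho_{j-1}^2$ has the law $\mathrm{Beta}(\nu_j/2,d/2)$, which is stochastically at most $\mathrm{Beta}(\nu_j/2,1/2)$. With $\nu=\nu_j$, the acceptance probability is therefore at least

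$$\frac{2/\nu}{\mathrm B(\nu/2,1/2)}\int_{\ell_1}^\infty\frac{e^{-t}\,dt}{\sqrt{1-e^{-2t/\nu}}}\ge c_1\frac{e^{-\ell_1}}{\sqrt\ell}$$

for an absolute $c_1>0$. Here we used $1-e^{-x}\le x$ and the boundedness of $\sqrt\nu\,\mathrm B(\nu/2,1/2)$.

With an unlimited supply, the expected number of candidates is $O(L\sqrt\ell\,e^{\ell_1})=o(m_0)$. So the actual supply suffices with high probability, and we may treat it as unlimited. By construction,

$$\rho_j\le\rho_K\,e^{-\ell_1(t_j-t_K)/d}\qquad(K\le j<Q).\tag{15}$$

(ii) *Back-substitution.* Let $R_j=P_{W_j}A_j:\mathbb R^d\to W_j$. For $j=Q,\dots,K+1$, define

$$f_j=P_{W_j}\Big(f+\sum_{i>j}A_iz_i\Big),\qquad z_j=-R_j^{-1}f_j.$$

Then $f+\sum_jA_jz_j$ is orthogonal to every $W_j$, so it equals $-Bw$ for some $w\in v^\perp$ supported on $S$. Thus $h=(v+w,z_{K+1},\dots,z_Q)$ lies in $\ker A$.

Condition on $S,v,B,P_{V_K}f$ and all the $W_j$. Acceptance depends only on these data. By Gaussian rotation invariance, the matrices $R_j$ and $P_{W_j}A_i$ ($i>j$) are independent. The latter are standard Gaussian, and $R_jR_j^{\mathrm T}$ is a $d\times d$ Wishart matrix with $\nu_{j-1}$ degrees of freedom. Hence $\|f_j\|_2^2/\|z_j\|_2^2\sim\chi^2_{\nu_j+1}$.

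Put $\theta=\sqrt{a/\ell}\to0$. Let $\mathcal G_j$ be the event that $\|f_i\|_2^2\ge\theta(\nu_i+1)\|z_i\|_2^2$ for all $i\ge j$. The chi-square lower tail bound gives

$$\mathbb P(\mathcal G_{K+1}^c)\le\sum_{\nu\ge1}(e\theta)^{\nu/2}\to0.$$

Let $\zeta_j$ be the conditional mean of $\|z_j\|_2^2\mathbf 1_{\mathcal G_j}$. The vectors $z_i$, $i>j$, and the event $\mathcal G_{j+1}$ are independent of the matrices $P_{W_j}A_i$. Therefore

$$\zeta_j\le\frac{\rho_{j-1}^2-\rho_j^2+d\sum_{i>j}\zeta_i}{\theta(\nu_j+1)}.\tag{16}$$

(iii) *Mass outside $S$.* Put $\omega_j=e^{2\ell_2t_{j-1}/d}$ for $K<j\le Q$. Since $\omega_{j+1}-\omega_j\ge2\ell_2\omega_j/\nu_j$ for $j<Q$, eventually

$$\sum_{K<j<i}\frac{d\,\omega_j}{\theta(\nu_j+1)}\le\frac{d\,\omega_i}{2\theta\ell_2}\le\frac{\omega_i}2.$$

Multiplying (16) by $\omega_j$ and summing therefore gives

$$\sum_j\omega_j\zeta_j\le\frac2\theta\sum_j\frac{\omega_j}{\nu_j+1}(\rho_{j-1}^2-\rho_j^2).$$

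Fix $\gamma_3\in(\gamma_2/\gamma_1,1)$. We have $\nu_j+1\ge Q-j+1\ge Le^{-(t_{j-1}-t_K)}$. So (15) implies, for large $\ell$,

$$\frac{\omega_j}{\nu_j+1}\le\frac{\omega_{K+1}}L\Big(\frac{\rho_K}{\rho_{j-1}}\Big)^{2\gamma_3}.$$

Moreover, $\sum_j(\rho_{j-1}^2-\rho_j^2)\rho_{j-1}^{-2\gamma_3}\le\int_0^{\rho_K^2}t^{-\gamma_3}dt$ and $\mathbb E\rho_K^2\le4KLd\,\varepsilon_0^2$. Combining these bounds,

$$\mathbb E\sum_j\omega_j\zeta_j\le\frac{8dK}{\theta(1-\gamma_3)}\exp\Big(-\frac{2(\gamma_1-\gamma_2)}{d\,\theta^2}\Big)=o(K).$$

Thus $\sum_j\omega_j\|z_j\|_2^2\le K$ with high probability. Using $t^{p/2}\le1+pt/2$, $\omega_j\ge1$ and (13), we get

$$\sum_j\|z_j\|_2^p\le\sum_j\omega_j^{-p/2}+pK=KF\big((1+\tfrac\delta2)\lambda\big)+pK\le Ke^{-\delta\lambda/(2a)}+pK.\tag{17}$$

(iv) *Mass on $S$.* The components of $f$ and of the accepted blocks in $\operatorname{range}B$ played no part in defining the $z_j$. Given everything else, $w=-B^+(f+\sum_jA_jz_j)$ is therefore a centred Gaussian vector.

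Any centred normal density is at most $1/2$ outside $[-1/2,1/2]$. Projecting onto $v[i]$ and using $\|v[i]\|_2\ge1$ gives $\mathbb P(\|h[i]\|_2\le t)\le t$ for $i\in S$ and $t\le1/2$. Hence $\mathbb E\ln_+(1/\|h[i]\|_2)\le2$. By Markov's inequality, with high probability,

$$\sum_{i\in S}\|h[i]\|_2^p\ge K-p\sum_{i\in S}\ln_+\frac1{\|h[i]\|_2}\ge K-\frac{pK}\theta.\tag{18}$$

Since $p/\theta=o(\lambda/a)$ and $\lambda/a<1$, the bound (18) eventually exceeds (17). So the $K$ largest blocks of $h$ carry more than half of its mass. As in [20], this persists for all larger $p$: scale the $K$th largest block to norm one and compare term by term.

Let $x$ consist of these $K$ blocks. Since $\Phi h\in\operatorname{range}\Phi_T$, the vector $x-h$ can be modified on $T$ to have the same measurements as $x$. Its objective value is strictly smaller, which proves (b). □

The parameter $\tau$ in Theorem 2 also yields the optimal noise amplification for somewhat smaller $p$. Put $R=M+1-(s+2K)d=(a-1)Kd$.

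**Theorem 9:** Assume (10), with $a$ in a fixed compact subset of $(1,\infty)$, and fix $0<\delta<1$. There is a constant $C_0$ such that both of the following hold with high probability.

(a) For all $x$, $e$ and $0<p\le(1-\delta)\frac{(a-1)d}{(a+1)\ell}$, every solution of (1) satisfies

$$\|(x^*-x)_{T^c}\|_2\le C_0^{1/p}E+n^{-1/2}e^{(1+\delta)2K\ell/R}\,\epsilon.$$

(b) If any decoder has error at most $D\epsilon$ on $T^c$ for all signals with $E=0$ and all $\|e\|_2\le\epsilon$, then $D\ge n^{-1/2}e^{(1-\delta)2K\ell/R}$.

*Proof:* (a) Apply Lemma 6 with a small fixed $\eta$, and put

$$J_0=(2+\eta)K,\qquad\phi=\frac{J_0}{Q-J_0},\qquad\tau=\tfrac12\sqrt n\,e^{-\phi\ell'/d},\qquad\mu=\frac{p\ell'}d.$$

For $\eta$ small enough, eventually $\mu(1+\phi)\le1$.

Given a chain, put $\phi_j=d\,\xi(S_j)/\ell'$. Let $J$ be the first index in $[K,Q-1]$ with $\phi_J>\phi$, or $J=Q$ if there is none. In either case (9) gives

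$$0\le\sum_{j=K}^{J-1}\phi_j\le J-(Q-J)\phi=(1+\phi)(J-J_0).$$

Hence

$$\sum_{j=K}^{J-1}e^{-\mu\phi_j}\ge J-K-\mu(1+\phi)(J-J_0)\ge(1+\eta)K.$$

For $j<J$ we have $\sigma(S_j)-\tau\ge\frac12\sqrt n\,e^{-\xi(S_j)}$. Take $b=a^{1-p/2}$. By (14), in which now $L'=L$, eventually

$$b\alpha_\tau/\beta\ge(8\Lambda^2)^{-p}(1+\eta)\ge1+\eta/2.$$

Since $\phi\ell'/d=(1+O(\eta))\,2K\ell/R\to\infty$, the claim follows from (5).

(b) Apply Lemma 7 with $k=2K$ and $\gamma=1-\delta/2$. With high probability there is a unit vector $u$ on $2K$ blocks with

$$\|Au\|_2\le\ell\sqrt n\,\varepsilon_0\le\sqrt n\,e^{-(1-\delta)2K\ell/R}.$$

Extend $u$ on $T$ to a vector $z$ with $\|\Phi z\|_2=\|Au\|_2$. Write $z=x-x'$, where each signal has $K$ blocks outside $T$. The observation $\Phi(x+x')/2$ is compatible with both signals for $\epsilon=\|Au\|_2/2$. For one of them, the error on $T^c$ is at least $1/2$. Other noise levels follow by scaling. □

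**Remark 10:** It matters that the minimum in Definition 1 stands outside the sum. For fixed $a$ and $j/Q$ bounded away from one, Lemma 7 produces a support of size $j$ with $d\,\xi/\ell\ge(1-o(1))\,j/(Q-j)$. The ratio $j/(Q-j)$ exceeds $t_j$ for $j>K$. Lemma 6 shows that a single chain cannot attain these worst values at all orders.

## 4 Numerical values of the threshold

For large $K$, the sum in (11) can be replaced by a scalar equation.

**Proposition 11:** Let $\lambda_\infty(a)$ be the positive root of $\ln(1+\mu)+\mu/a=\ln a$. As $K\to\infty$, we have $\lambda/\lambda_\infty(a)\to1$ uniformly in $L>K$.

*Proof:* Let $i=Q-j$ and $z\in(i-1,i]$. For $i\ge2$, both $t_j-1/a$ and $\ln(L/z)$ lie between $\ln(L/i)$ and $\ln(L/(i-1))$. For $i=1$, the former lies in $[\ln L,\ln L+1]$. Comparison with $\int_0^L(z/L)^\lambda dz$ gives

$$\Big|\sum_je^{-\lambda(t_j-1/a)}-\frac L{1+\lambda}\Big|\le\min\{1,\ \lambda(2+\ln L)\}.$$

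Use the first bound when $a\ge8$ and the second when $a<8$. With (13) and $F(\lambda)=1$, this gives

$$\ln(1+\lambda)+\frac\lambda a-\ln a=O\Big(\frac\lambda a\cdot\frac{\ln K}K\Big).$$

The left-hand side has derivative at least $1/a$ in $\lambda$, which proves the claim. □

Thus, under (10) with $K\to\infty$,

$$p_*=(1+o(1))\,c(a)\,\frac{M+1-(s+2K)d}{K\ln((m-s)/K)},\qquad c(a)=\frac{\lambda_\infty(a)}{a-1}.$$

Solving the scalar equation gives the following values.

| $a$ | $\to1$ | 1.5 | 2 | 3 | 9 | $\to\infty$ |
|---|---|---|---|---|---|---|
| $c(a)$ | $1/2$ | 0.52 | 0.53 | 0.54 | 0.56 | $0.567\ldots$ |

The last entry is the root of $ce^c=1$. In the limit $a\to1$, the transition occurs at

$$M+1=(s+2K)d+(2+o(1))\,pK\ln\frac{m-s}K.$$

Each known block therefore costs exactly $d$ measurements, and the term of first order in $p$ has coefficient exactly 2.

## 5 Conclusion

Averaging the lower isometry constant along nested supports gives stable $l_2/l_p$ recovery under a strictly weaker hypothesis than that of [1]. For Gaussian matrices in the regime (10), the hypothesis holds up to the true critical exponent. In the range of Theorem 9, it also gives the optimal exponential rate of noise amplification.

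The sharpness results concern a fixed block length and exponents tending to zero, and sharpness for fixed $p$ is not claimed. As in [1], the guarantees apply to global minimisers and do not provide an efficient algorithm for (1).
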